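\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{lemma}{Lemma A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{AdaBelief Revisited: Short Convergence Proofs by Splitting the Momentum Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaBelief optimizer of Zhuang et al.\ comes with two guarantees: a regret bound for convex losses and an $O(\log T/\sqrt T)$ rate for non-convex stochastic problems. The published proofs take several pages, and the convex one contains a step that is invalid when the momentum parameter varies. We prove both theorems in about half a page each, for every momentum schedule bounded away from one. In the convex case, we write the next iterate, before projection, as a convex combination of two points and apply convexity of the squared norm. This gives the stated bound with smaller constants. In the non-convex case, we show that the expected changes in the loss obey the momentum recursion up to a small error. Both proofs finish with the same two-line lemma, and neither unrolls the moving average.
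\end{abstract}

\section{Introduction}

Guarantees for adaptive methods such as Adam \cite{adam} are mostly of two kinds: regret bounds in online convex optimization \cite{duchi,reddi}, and bounds on the gradient norm in non-convex stochastic optimization \cite{chen,zou}. Zhuang et al.\ \cite{adabelief} state one of each kind for AdaBelief, as their Theorems 2.1 and 2.2. Without momentum, both would be short exercises. Almost all the work goes into controlling the moving average of the gradients.

The convex proof in \cite{adabelief} follows \cite{reddi}. It divides a one-step inequality by $1-\beta_{1t}$, where $\beta_{1t}\le\beta_1$ is the momentum parameter, and then replaces $\beta_{1t}$ by $\beta_1$ in front of a difference of unknown sign. Phuong and Phong \cite{phuong} showed that this step is invalid, and the revised version of \cite{reddi} repairs it at the price of a larger constant. The non-convex proof relies on an auxiliary sequence and seven lemmas from \cite{chen}, and needs $\beta_{1t}$ to be non-increasing. The simplest alternative we know, by Alacaoglu et al.\ \cite{alacaoglu}, treats constant and non-increasing schedules. The convex theorem of \cite{adabelief}, however, allows arbitrary ones.

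We give direct proofs of both theorems. Our contributions are:
\begin{itemize}
\item We prove the convex theorem for all schedules $0\le\beta_{1t}\le\beta_1<1$, and improve its first two terms by factors of $1/(1-\beta_1)$ and $(1+\beta_1)/(1-\beta_1)^2$.
\item We prove the non-convex theorem for the same schedules, from one recursion on the loss itself.
\item Both proofs are self-contained. Momentum enters through one displayed identity in each, and one scalar lemma does the summation.
\end{itemize}

\section{Methods}

\subsection{Details of the optimizer}

\paragraph{Notations}
\begin{itemize}
\item $\theta_t\in\mathcal F$ is the iterate, where $\mathcal F\subseteq\mathbb R^d$ is closed and convex, and $g_t$ is the gradient observed at $\theta_t$.
\item $\|x\|_M^2=\langle x,Mx\rangle$, and $\Pi_{\mathcal F,M}(y)$ is the point of $\mathcal F$ nearest to $y$ in this norm.
\item Powers and maxima of vectors are taken coordinate-wise, and $g_{1:T,i}^2=(g_{1,i}^2,\dots,g_{T,i}^2)$.
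\item $\alpha>0$, $\epsilon\ge0$, $\beta_2\in[0,1)$, the schedule $(\beta_{1t})$ and the starting point $\theta_1$ are deterministic.
\end{itemize}

\paragraph{Algorithm} We study the iteration analyzed in \cite{adabelief}, which has no bias correction (see Appendix D for that variant). Starting from $m_0=s_0=0$,
\begin{align*}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, &
s_t&=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2+\epsilon,\\
P_t&=\alpha_t\operatorname{diag}(s_t^{-1/2}), &
\theta_{t+1}&=\Pi_{\mathcal F,P_t^{-1}}(\theta_t-P_tm_t).
\end{align*}
As in \cite{adabelief}, we assume throughout that, for all $t\ge1$ and all $i$,
\begin{equation}\label{eq:standing}
\alpha_t=\alpha/\sqrt t,\qquad 0\le\beta_{1t}\le\beta_1<1,\qquad 0<c\le s_{t,i}\le s_{t+1,i}.
\end{equation}
The monotonicity of $s_t$ may be enforced by the extra step $s_t\leftarrow\max(s_t,s_{t-1})$, which our results allow. By \eqref{eq:standing}, the diagonal matrices $P_t$ are non-increasing.

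\subsection{Intuitive explanation for the proofs}

\paragraph{A momentum step is an average of two points}
Take $P_t=I$, and write $x=\theta_t-\theta^*$ and $\beta=\beta_{1t}$. Then
\[
x-m_t=(1-\beta)\Big(\frac{x}{1-\beta}-g_t\Big)+\beta\,(-m_{t-1}).
\]
All of $x$ has been placed in the first point. Convexity of $\|\cdot\|^2$ therefore produces the term $-2\langle g_t,x\rangle$ with no factor $1-\beta$, and produces no term $\langle m_{t-1},x\rangle$. These are the two things that earlier proofs have to correct for.

\paragraph{The loss inherits the momentum recursion}
Without projection, each step is roughly $\beta$ times the previous step plus $1-\beta$ times a gradient step. Both steps have an endpoint at $\theta_t$, where the loss is nearly linear. Hence each change in the loss is roughly $\beta$ times the previous change plus $1-\beta$ times the change caused by a gradient step.

\subsection{Convergence analysis in convex and non-convex optimization}

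Complete proofs are in Appendices A--C.

\begin{theorem}[Convex case]\label{thm:convex}
Assume \eqref{eq:standing}. Let $\mathcal F$ have $\ell_\infty$-diameter at most $D_\infty$, let each $f_t$ be convex, and let $g_t\in\partial f_t(\theta_t)$. For every $\theta^*\in\mathcal F$, the regret $R_T=\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)]$ satisfies
\[
R_T\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^ds_{T,i}^{1/2}
+\frac1{2(1-\beta_1)}\sum_{t=1}^T\|g_t\|_{P_t}^2
+\frac{D_\infty^2}{2}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}\,s_{t,i}^{1/2}}{(1-\beta_{1t})\alpha_t}.
\]
\end{theorem}

\begin{corollary}[Theorem 2.1 of \cite{adabelief}]\label{cor:convex}
Under the same assumptions,
\begin{align*}
R_T\le{}&\frac{D_\infty^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^ds_{T,i}^{1/2}
+\frac{(1+\beta_1)\alpha\sqrt{1+\log T}}{2\sqrt c\,(1-\beta_1)^3}\sum_{i=1}^d\big\|g_{1:T,i}^2\big\|_2\\
&+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}s_{t,i}^{1/2}}{\alpha_t}.
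\end{align*}
\end{corollary}

The bound on $\|g_t\|_\infty$ assumed in \cite{adabelief} is not needed here.

\begin{theorem}[Non-convex stochastic case]\label{thm:nonconvex}
Assume \eqref{eq:standing}, let $\mathcal F=\mathbb R^d$, and suppose that:
\begin{itemize}
\item $\nabla f$ is $L$-Lipschitz, and $\Delta=f(\theta_1)-\inf f$ is finite;
\item $\E[g_t\mid g_1,\dots,g_{t-1}]=\nabla f(\theta_t)$, as holds for independent centered noise;
\item $\|g_t\|\le H$ and $\|\nabla f(\theta_t)\|\le H$ for all $t\ge1$.
\end{itemize}
Let $K$ be a constant with $s_{t,i}\le K^2$ for all $t,i$; the value $K^2=4H^2+\epsilon/(1-\beta_2)$ always works. Then
\[
\sum_{t=1}^T\alpha_t\E\|\nabla f(\theta_t)\|^2\le\frac{K\Delta}{1-\beta_1}
+\frac{KH^2}{(1-\beta_1)^2}\Big[\frac{d\alpha}{\sqrt c}+\frac{L\alpha^2(1+\log T)}{c}\Big].
\]
\end{theorem}

\begin{corollary}[Theorem 2.2 of \cite{adabelief}]\label{cor:nonconvex}
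Under the same assumptions, for any $\sigma\ge0$ (in particular, any bound on the standard deviation of the noise),
\[
\min_{t\le T}\E\|\nabla f(\theta_t)\|^2\le\frac{H}{\sqrt T\alpha}\Big[\frac{C_1\alpha^2(H^2+\sigma^2)(1+\log T)}{c}+C_2\frac{d\alpha}{\sqrt c}+C_3\frac{d\alpha^2}{c}+C_4\Big],
\]
where the following constants do not involve $d$ or $T$:
\[
C_1=\frac{KL}{H(1-\beta_1)^2},\qquad C_2=\frac{KH}{(1-\beta_1)^2},\qquad C_3=0,\qquad C_4=\frac{K\Delta}{H(1-\beta_1)}.
\]
\end{corollary}

The statement in \cite{adabelief} writes the gradient bounds for $t>1$. Its proof also uses them at $t=1$, and uses $\mathcal F=\mathbb R^d$ and $\alpha_t=\alpha/\sqrt t$, so we have listed these conventions explicitly. That statement leaves $C_1,\dots,C_4$ unspecified. Appendix D compares with the values that arise in its proof.

\section{Comparisons}

\paragraph{Ingredients of the proofs} Table~\ref{tab} lists how each argument handles momentum. Compared with \cite{alacaoglu}, our convex proof needs no decomposition of the regret into three sums, no H\"older or Young estimates for them, and no expansion of $m_t$ into past gradients.

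\begin{table}[ht]
\centering\small
\caption{Treatment of momentum in the closest proofs.}\label{tab}
\begin{tabular}{llp{8.3cm}}
\toprule
Case & Proof & Ingredients\\
\midrule
Convex & \cite{reddi,adabelief} & Young's inequality, telescoping with weights $1/(1-\beta_{1t})$, unrolling of $m_t$, exchange of sums\\
 & \cite{alacaoglu} & Three-sum decomposition, H\"older and Young estimates, unrolling of $m_t$\\
 & Ours & Convexity of the squared norm, Lemma A\\
\midrule
Non-convex & \cite{chen,adabelief} & Auxiliary iterates, six error terms, seven lemmas\\
 & \cite{alacaoglu} & The decomposition above, adapted to preconditioned gradients; unrolling of $m_t$\\
 & Ours & One recursion for the loss, Lemma A\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Arbitrary schedules behave differently} For constant momentum, the method of \cite{alacaoglu} removes the third term of the regret bound, which our argument does not do. No such improvement is possible in the generality of Corollary~\ref{cor:convex}, as a periodic example in the style of \cite{reddi} shows.

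Take $\mathcal F=[-1,1]$, $f_t(\theta)=g_t\theta$ and $\epsilon>0$, and use the maximum step. Let $(g_t,\beta_{1t})$ equal $(2,2/3)$ for odd $t$ and $(-1,0)$ for even $t$. Then $m_t=-1$ for even $t$, and $m_t=0$ for odd $t\ge3$. Since $s_t$ is bounded and $\sum_t\alpha_{2t}=\infty$, the iterates reach $1$ and stay there. The regret against $\theta^*=-1$ is $T-O(1)$, whereas the first two terms of the bound are $O(\sqrt{T(1+\log T)})$.

\section{Related works}

The projection and telescoping steps in Appendix B are the standard ones for online gradient descent \cite{zinkevich} and AdaGrad \cite{duchi}. The closest convex analyses are \cite{reddi,phuong,alacaoglu}. We have not seen the splitting \eqref{eq:split} used in them or elsewhere.

In the non-convex case, replacing $P_t$ by $P_{t-1}$ and telescoping the difference is a device from \cite{chen}, and \cite{alacaoglu} already avoids auxiliary iterates. The argument closest to ours is that of Zou et al.\ \cite{zou}, who analyze Adam through a momentum-type recursion for an upper bound on the change in the loss. Appendix C is a streamlined form of that idea: the recursion is run on the loss itself, and monotonicity of $P_t$ keeps its coefficient equal to $\beta_{1t}$. Zhang et al.\ \cite{zhang} also relate gradients to successive loss values, for the stochastic heavy-ball method.

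Other analyses work under different hypotheses. D\'efossez et al.\ \cite{defossez} treat Adam and AdaGrad, Guo et al.\ \cite{guo} take momentum close to one, and Ibragimov and Jentzen \cite{ibragimov} study AdaBelief on Kurdyka--\L ojasiewicz objectives.

\section{Conclusion}

Each convergence theorem for AdaBelief follows from one identity for the momentum step and a scalar recursion. The convex bound holds as originally stated, for arbitrary schedules, despite the gap in its original proof. The formula for $s_t$ is used only to bound it from above, so the proofs also apply to other methods with non-increasing diagonal stepsizes, such as AMSGrad.

\section*{Broader Impact}
This work changes no algorithm. Its purpose is to make existing guarantees easier to verify and to teach.

\section*{\LARGE Appendix}

\section*{A. A scalar recursion}

\begin{lemma}
Let $u_0=0$, and let the real numbers $u_t$ satisfy $u_t\le\beta_{1t}u_{t-1}+e_t$, where $e_t\ge0$ and $0\le\beta_{1t}\le\beta_1<1$. Then $\sum_{t=1}^Tu_t\le\frac1{1-\beta_1}\sum_{t=1}^Te_t$.
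\end{lemma}
\begin{proof}
The positive parts satisfy $u_t^+\le\beta_1u_{t-1}^++e_t$. Summing over $1\le t\le T$ gives $\sum u_t^+\le\beta_1\sum u_t^++\sum e_t$.
\end{proof}

\section*{B. Convex online learning case (Theorem \ref{thm:convex})}

\begin{proof}
Put $x_t=\theta_t-\theta^*$, $A_t=P_t^{-1}$ and
\[
q_t=(1-\beta_{1t})\|g_t\|_{P_t}^2+\beta_{1t}\|m_{t-1}\|_{P_t}^2
\]
for $t\ge1$, with $A_0=0$ and $q_0=0$. Split the step as
\begin{equation}\label{eq:split}
x_t-P_tm_t=(1-\beta_{1t})\Big(\frac{x_t}{1-\beta_{1t}}-P_tg_t\Big)+\beta_{1t}(-P_tm_{t-1}).
\end{equation}
Projection onto $\mathcal F$ does not increase the distance to $\theta^*\in\mathcal F$, and $\|\cdot\|_{A_t}^2$ is convex. Hence
\begin{equation}\label{eq:onestep}
\|x_{t+1}\|_{A_t}^2\le\|x_t-P_tm_t\|_{A_t}^2\le\frac{\|x_t\|_{A_t}^2}{1-\beta_{1t}}-2\langle g_t,x_t\rangle+q_t.
\end{equation}
Since $f_t(\theta_t)-f_t(\theta^*)\le\langle g_t,x_t\rangle$, summing \eqref{eq:onestep} and dropping $-\|x_{T+1}\|_{A_T}^2$ gives
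\[
2R_T\le\sum_{t=1}^T\|x_t\|_{B_t}^2+\sum_{t=1}^Tq_t,
\qquad B_t=(A_t-A_{t-1})+\frac{\beta_{1t}}{1-\beta_{1t}}A_t.
\]
The matrix $B_t$ is diagonal and non-negative, so $\|x_t\|_{B_t}^2\le D_\infty^2\tr B_t$.

Convexity of the squared norm also gives $\|m_t\|_{P_t}^2\le q_t$. As $P_t$ is non-increasing and $m_0=0$, it follows that $q_t\le\beta_{1t}q_{t-1}+\|g_t\|_{P_t}^2$. By Lemma A,
\[
2R_T\le D_\infty^2\Big(\tr A_T+\sum_{t=1}^T\frac{\beta_{1t}}{1-\beta_{1t}}\tr A_t\Big)+\frac1{1-\beta_1}\sum_{t=1}^T\|g_t\|_{P_t}^2.
\]
This is the claim, because $\tr A_t=\sum_is_{t,i}^{1/2}/\alpha_t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
By Cauchy--Schwarz and $\sum_{t\le T}1/t\le1+\log T$,
\[
\sum_{t=1}^T\|g_t\|_{P_t}^2\le\frac{\alpha}{\sqrt c}\sum_{i=1}^d\sum_{t=1}^T\frac{g_{t,i}^2}{\sqrt t}\le\frac{\alpha\sqrt{1+\log T}}{\sqrt c}\sum_{i=1}^d\big\|g_{1:T,i}^2\big\|_2.
\]
Each term in Theorem~\ref{thm:convex} is now at most the corresponding term in the corollary.
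\end{proof}

\section*{C. Non-convex stochastic case (Theorem \ref{thm:nonconvex})}

\begin{proof}
Write $\nabla_t=\nabla f(\theta_t)$ and $\delta_t=\theta_{t+1}-\theta_t=-P_tm_t$, with $\theta_0=\theta_1$ and $P_0=(\alpha/\sqrt c)I$. Since $m_t$ is a convex combination of $0,g_1,\dots,g_t$, we have $\|m_t\|\le H$. Thus $\|\delta_t\|^2\le\alpha^2H^2/(ct)$ for $t\ge1$, and all expectations below are finite. Induction on $t$ also gives $s_{t,i}\le4H^2+\epsilon/(1-\beta_2)$, with or without the maximum step.

Split the step as
\begin{equation}\label{eq:split2}
\delta_t=\beta_{1t}\delta_{t-1}-(1-\beta_{1t})P_{t-1}g_t+(P_{t-1}-P_t)m_t.
\end{equation}
Smoothness at $\theta_t$, applied forward and backward, gives
\begin{align*}
f(\theta_{t+1})-f(\theta_t)&\le\langle\nabla_t,\delta_t\rangle+\tfrac L2\|\delta_t\|^2,\\
\langle\nabla_t,\delta_{t-1}\rangle&\le f(\theta_t)-f(\theta_{t-1})+\tfrac L2\|\delta_{t-1}\|^2.
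\end{align*}
Insert \eqref{eq:split2} into the first line, apply the second, and take expectations. Both $\nabla_t$ and $P_{t-1}$ are determined by $g_1,\dots,g_{t-1}$, and $P_{t-1}-P_t\succeq0$. So $\ell_t=\E[f(\theta_{t+1})-f(\theta_t)]$ satisfies
\begin{equation}\label{eq:loss}
\ell_t+(1-\beta_{1t})p_t\le\beta_{1t}\ell_{t-1}+e_t,
\end{equation}
where $\ell_0=0$, $p_t=\E\|\nabla_t\|_{P_{t-1}}^2\ge\frac{\alpha_t}K\E\|\nabla_t\|^2$, and
\[
e_t=\E\Big[H^2\tr(P_{t-1}-P_t)+\tfrac L2\big(\|\delta_t\|^2+\beta_1\|\delta_{t-1}\|^2\big)\Big]\ge0.
\]
Let $u_t$ be the left side of \eqref{eq:loss}, with $u_0=0$. Then $\ell_{t-1}\le u_{t-1}$, so Lemma A applies. Since $\sum_{t\le T}\ell_t\ge-\Delta$ and the traces telescope,
\[
-\Delta+(1-\beta_1)\sum_{t=1}^Tp_t\le\frac1{1-\beta_1}\sum_{t=1}^Te_t
\le\frac{H^2}{1-\beta_1}\Big[\frac{d\alpha}{\sqrt c}+\frac{L\alpha^2(1+\log T)}c\Big].
\]
The lower bound on $p_t$ completes the proof.
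\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonconvex}]
Use $\sum_{t\le T}\alpha_t\ge\alpha\sqrt T$ and $H^2\le H^2+\sigma^2$.
\end{proof}

\section*{D. Remarks on constants and bias correction}

Nothing in this section is needed for the proofs above.

\paragraph{The role of $K$} The proof in \cite{adabelief} tacitly uses $s_{t,i}\le H^2$, that is, $K=H$. This can fail, and some dependence of the constants on $\epsilon$ is unavoidable. Indeed, use the maximum step, take $c=\epsilon$, and let $\epsilon\to\infty$ with $T$ fixed. Then $\theta_t\to\theta_1$ for all $t\le T$. If the constants stayed bounded, we would get $\|\nabla f(\theta_1)\|^2=O(1/\sqrt T)$ for every $T$, which forces $\nabla f(\theta_1)=0$.

\paragraph{Explicit constants} The appendix of \cite{adabelief} takes explicit constants from \cite{chen}, for non-increasing $\beta_{1t}$. In that setting, \eqref{eq:loss} gives constants at least as good. Put
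\[
b_t=\frac{\beta_{1t}}{1-\beta_{1t}},\qquad b=\frac{\beta_1}{1-\beta_1},\qquad S=\frac{\alpha^2H^2(1+\log T)}c,
\]
and let $G$ bound every $\|\delta_t\|$. Dividing \eqref{eq:loss} by $1-\beta_{1t}$ gives
\[
p_t\le-\ell_t-b_t(\ell_t-\ell_{t-1})+(1+b)e_t.
\]
Summation by parts bounds the sum of the middle terms by $b\max_{t\le T}|\ell_t|\le b(HG+LS/2)$. Also, $\sum_{t\le T}e_t\le H^2d\alpha/\sqrt c+(1+\beta_1)LS/2$. Hence
\[
\sum_{t=1}^Tp_t\le\frac{(1+3b)L}2\,S+(1+b)H^2\frac{d\alpha}{\sqrt c}+\Delta+bHG.
\]
When $K=H$, Corollary~\ref{cor:nonconvex} therefore holds with
\[
C_1=(1+3b)L/2,\qquad C_2=(1+b)H^2,\qquad C_3=0,\qquad C_4=\Delta+bHG.
\]
The values in \cite{adabelief} satisfy $C_1=\frac32L+\frac12+L^2b(1+b)^2$, $C_2=(2+b)H^2$, $C_3\ge0$ and $C_4\ge\Delta+b(H^2+G^2)$. None is smaller than ours. For $C_1$, this follows from $\frac12+L^2b(1+b)^2\ge\frac12+4L^2b^2\ge2\sqrt2\,Lb$.

\paragraph{Bias correction} With bias correction and $\epsilon$ in the denominator, the matrix $P_t$ is given by
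\[
P_t^{-1}=\frac{1-\beta_1^t}{\alpha}\operatorname{diag}\Big(\sqrt{\frac{t\,s_t}{1-\beta_2^t}}+\epsilon\sqrt t\Big).
\]
This is non-decreasing, because $(1-\beta_2^t)/t=(1-\beta_2)\,t^{-1}\sum_{j=0}^{t-1}\beta_2^j$ is non-increasing. Both proofs thus apply, with the projection taken in the norm of $P_t^{-1}$. In the bounds, replace $s_{t,i}^{1/2}$ by $\alpha_t(P_t^{-1})_{ii}$, $c$ by $(1-\beta_1)^2c$, and $K$ by $K/\sqrt{1-\beta_2}+\epsilon$.

\end{document}
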